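# The Optimal High-SNR Variance of One-Round, High-Dimensional Aggregation in Biased Federated Learning Is Attained with Local CSI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ul Abrar and Michelusi bound the error of wireless federated learning (FL) through a bias, set by participation levels $p_m$, and the variance of one round of gradient aggregation. Their over-the-air design needs no instantaneous channel state information (CSI) at the server, but its communication variance decays only as $\mathrm{SNR}^{-1/2}$. We determine how far any one-round code can lower this variance, under independent Rayleigh block fading, gradients of norm at most $G$, and the same energy per round.

Let $s_m$ be the average SNR of device $m$, and allow $\ell d$ complex channel uses for $d$ model parameters. For a fixed network and $\ell>1/2$, with $d\to\infty$ and then $\mathrm{SNR}\to\infty$, the minimum worst-case variance is
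$$(1+o(1))\,\frac{\ell}{2\ell-1}\,G^2\sum_m \frac{p_m^2}{s_m}.$$
The lower bound allows global CSI. The matching code uses only each device's own channel and has exactly the prescribed mean. For $\ell>1$, $d\to\infty$ and $\sum_m(p_m-1/N)^2\le 1/(8N)$, where $N$ is the number of devices, we also determine the bias–variance trade-off at every SNR, up to constant factors in both quantities.

## I. Introduction

In FL, $N$ devices and a parameter server (PS) solve
$$\min_{\mathbf w\in\mathbb R^d}\ \frac1N\sum_{m\in[N]}f_m(\mathbf w)\tag{P}$$
by repeatedly aggregating local gradients. Over-the-air (OTA) computation lets all devices transmit together. Its usual form aligns their received amplitudes, so weak devices set the noise level for everyone.

Ul Abrar and Michelusi [1] relieve this bottleneck with a fixed reweighting $p$ of the devices, designed from statistical CSI. Their convergence bounds depend on the uplink only through $p$ and the aggregation variance. In their experiments, this design performs about as well as baselines with global instantaneous CSI. We ask what the least possible variance is for a given $p$, and whether global CSI is needed to reach it.

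### A. Related Works and Motivation

The closest works are [1] and the optimal linear power-control policies of Cao et al. [2] and Liu et al. [3], which coordinate devices through global CSI. Xiang et al. [4] study time-varying path losses.

Nazer and Gastpar [5] introduced lattice refinement of real sums, together with cut-set converses. Jeon et al. [6] layer lattices for unequal gains that are known in advance. Jha [7] gives lower bounds and modulo-based schemes for optimization over a non-fading channel with equal powers. SumComp [8] decodes sums through a homomorphism on integer constellations, and [9] uses nested lattices whose scaling does not depend on the channel.

The obstacle here is that a device does not know whether another device is in a deep fade, so the devices cannot agree on an amplitude or a resolution. To our knowledge, neither the optimal variance in this setting nor its attainability with local CSI was known.

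We borrow several tools: golden-ratio expansions [10], a half-covering argument familiar from lattice coverings [11], unbiasedness by random rotation [12], inversion of an error kernel [13], and a sub-Gaussian information inequality [14].

### B. Contributions and Organization

1. We find the exact high-SNR variance for every $p$ in the limit $d\to\infty$, and attain it with local CSI (Theorem 1). This covers $\ell=1$, the latency of [1], and gives the asymptotically optimal bias in closed form.
2. We give an explicit high-SNR code for every finite $d$ and $\ell=1$. For equal weights it is optimal within two logarithmic factors (Theorem 2).
3. For $\ell>1$, $d\to\infty$ and moderate bias, we characterize the trade-off at all SNRs up to constants, and identify when the design of [1] is order-optimal (Theorem 3).

Sec. II presents the model, Sec. III the variance results, and Sec. IV the design consequences. Sec. V concludes. Proofs are in the appendices.

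### C. Notation

We write $\|\cdot\|$ for the Euclidean norm and $[N]=\{1,\dots,N\}$. The letter $C$ denotes absolute constants.

## II. System Model and Wireless FL

In one round, device $m$ holds a gradient $g_m\in\mathbb R^d$. The devices share $n$ uses of a complex multiple access channel with noise variance $N_0$. We keep two assumptions of [1].

**Assumption 1.** $\|g_m\|\le G$ for all $m$.

**Assumption 2.** The gains $h_m\sim\mathcal{CN}(0,\Lambda_m)$ are independent and constant within a round. Each device spends energy at most $dE_s$ in every round.

Let $P_m=E_s|h_m|^2/N_0$, which is exponential with mean $s_m=E_s\Lambda_m/N_0$. Since device $m$ knows $h_m$, the channel is equivalent to
$$y=\sum_m x_m+z\in\mathbb R^{2n},\qquad \|x_m\|^2\le dP_m,\qquad z\sim\mathcal N(0,I/2).$$

### A. One-Round Codes

A code consists of encoders $g_m\mapsto x_m$ and a decoder $y\mapsto\hat g$. They may use shared randomness and the statistics $\{s_m\}$, but no feedback.

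- In a *local* code, encoder $m$ also sees $h_m$, and the decoder sees no gain.
- In a *global* code, everyone sees all gains.

A code *has weights* $p$, a probability vector, if $\mathbb E\hat g=\sum_m p_mg_m$ for all inputs. Its *variance* $\zeta$ is the supremum over inputs of $\mathbb E\|\hat g-\sum_m p_mg_m\|^2$. Expectations include the fading.

Consider the infimum of $\zeta$ over codes with weights $p$ and $n=\lfloor\ell d\rfloor$. Let $\zeta_{\rm loc}(p,\ell)$ be its limit superior as $d\to\infty$ for local codes. Let $\zeta_{\rm glob}(p,\ell)$ be its limit inferior for global codes. With $\bar p=\max_m p_m$, define
$$\nu=\sum_{m:\,p_m>0}\frac1{s_m},\quad H=\sum_m\frac{p_m^2}{s_m},\quad Q=\Big(\sum_m\frac{p_m^4}{s_m}\Big)^{1/2},\quad R=\max_m\frac{p_m^2}{s_m}.$$
At high SNR, $\nu$ is approximately the expected number of participating devices with $P_m<1$.

### B. Over-the-Air Transmission

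The OTA scheme of [1] is truncated channel inversion, which uses local CSI and $n=d$. Let $\zeta^A(p)$ be the sum of its transmission and noise variances [1, Lemma 1], minimized over the pre-scalers that yield weights $p$.

**Lemma 1.**

(a) $\max\{2Q,2eR\}\le\zeta^A(p)/G^2\le2Q+CR$.

(b) Suppose $s_m\ge1$ whenever $p_m>0$. Every global code with weights $p$ whose decoder is affine in $y$ and does not depend on the gains has $\zeta\ge G^2Q/8$.

Since $Q\propto E_s^{-1/2}$, no change to the transmitters alone improves the decay rate of [1].

### C. Biased FL

The proofs of [1, Theorems 1 and 2] use only the conditional mean and variance of the gradient estimate. Under their assumptions on the objectives, they therefore apply to any code with weights $p$. Both bounds equal an initialization term plus $2\mathcal J$, where
$$\mathcal J=\omega_{\rm var}\Big(\zeta+\sum_mp_m^2\sigma_m^2\Big)+\omega_{\rm bias}B(p),\qquad B(p)=\sum_m\Big(p_m-\frac1N\Big)^2.\tag{1}$$
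Here $\sigma_m^2$ is the mini-batch variance. In the notation of [1], $(\omega_{\rm var},\omega_{\rm bias})$ is $(\eta/\mu,N\kappa_{\rm sc}^2/\mu^2)$ in the strongly convex case and $(\eta L,N\kappa_{\rm nc}^2)$ in the non-convex case.

**Remark 1.** Our lower bounds concern $\zeta$, and hence the guarantee (1). They do not bound the learning error of algorithms that exploit memory across rounds or further structure in the gradients.

## III. Variance Analysis

Let $c_\ell=\int_0^\infty(1+x/\ell)^{-2\ell}dx=\ell/(2\ell-1)$ for $\ell>1/2$.

**Theorem 1 (Exact high-SNR variance).** Under Assumptions 1 and 2, let $\ell>1/2$ and $\varepsilon>0$. There is $\nu_0>0$ such that, for all weights and path losses with $\nu\le\nu_0$,
$$(1-\varepsilon)c_\ell G^2H\le\zeta_{\rm glob}(p,\ell)\le\zeta_{\rm loc}(p,\ell)\le c_\ell G^2H+\varepsilon G^2\bar p^2\nu .$$
If $\ell>1$, then $\nu_0$ depends only on $(\ell,\varepsilon)$. If $\ell\le1$, it may also depend on $N$.

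For uniform weights and $\ell=1$, the variance of [1] is asymptotic to $2G^2\sqrt\nu/N^2$. The optimum, with the same energy, latency and CSI, is asymptotic to $G^2\nu/N^2$. The condition $\ell>1/2$ is necessary: for smaller $\ell$, the bound (2) below shows that $\zeta_{\rm glob}/H$ diverges as $\nu\to0$.

The code has two layers. In the first, each device sends a lattice point whose image under a fixed linear map approximates its gradient. More power buys a better approximation. Approximations of different precision still add correctly, so no alignment is needed. In the second, a deeply faded device sends its remaining error by an optimal single-user code, in the gaps between lattice points. Two such devices rarely collide.

This construction is an existence proof and requires large $d$. A version of its first layer is explicit.

**Theorem 2 (Finite dimension).** Under Assumptions 1 and 2, let $d\ge1$ and $\nu\le1$. There is an explicit local code with $n=d$, weights $p$, and
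$$\zeta\le CG^2\bar p^2\,\nu\,\ln(e/\nu)\ln(eN/\nu).$$
If the positive weights are equal, every global code with these weights, of any length, has $\zeta\ge G^2\bar p^2\nu/96$.

For small $\nu$, the decoder scales each received symbol, rounds it to a Gaussian integer $a+ib$, and outputs a fixed multiple of $a+b(1+\sqrt5)/2$.

## IV. Optimal Biased FL Design

### A. High SNR

In [1], minimizing (1) is a non-convex problem treated by successive convex approximation. For the optimal code it becomes asymptotically quadratic.

**Corollary 1.** Fix $N$, $\{\Lambda_m\}$ and $\ell>1/2$, and let $E_s\to\infty$. Put
$$w_m=\omega_{\rm bias}+\omega_{\rm var}(\sigma_m^2+c_\ell G^2/s_m).$$
With either $\zeta=\zeta_{\rm loc}$ or $\zeta=\zeta_{\rm glob}$, and uniformly in $\omega_{\rm var},\omega_{\rm bias}>0$,
$$\inf_p\mathcal J=(1+o(1))\Big[\Big(\sum_m w_m^{-1}\Big)^{-1}-\frac{\omega_{\rm bias}}N\Big].$$
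The weights $p_m\propto1/w_m$ attain this value asymptotically.

### B. Arbitrary SNR

Order the devices so that $s_1\le\dots\le s_N$. For an integer $0\le k\le N/2$, let
$$\nu_k=\sum_{m>k}\frac1{s_m},\qquad \Phi_k=\min\{\nu_k,\sqrt{\nu_k}\}+\frac1{s_{k+1}}.$$

**Theorem 3 (Bias–variance trade-off).** Under Assumptions 1 and 2:

(a) For all $n$ and $d$, every global code with $B(p)<(k+1)/(4N^2)$ has $\zeta\ge G^2\Phi_k/(384N^2)$.

(b) Equal weights on the $N-k$ strongest devices satisfy $B(p)\le2k/N^2$. For $\ell>1$ they give $\zeta_{\rm loc}(p,\ell)\le C_\ell G^2\Phi_k/N^2$, where $C_\ell$ depends only on $\ell$.

(c) Both variance bounds hold for $\zeta^A$, with absolute constants, after replacing $\Phi_k$ by $\sqrt{\nu_k}+1/s_{k+1}$.

Thus the design of [1] is within a constant factor of every one-round code when $\nu_k\ge1$. When $\nu_k<1$, it loses a factor of order $\nu_k^{-1/2}$ against the codes in (b). The experiments of [1] have a cell-edge SNR of about $-8$ dB, so one participating device near the edge already puts them in the first regime.

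## V. Conclusion

For one-round aggregation in high dimension, global CSI has no first-order value at high SNR when $\ell>1/2$. A nonlinear code with the CSI requirements of [1] improves the variance from order $\mathrm{SNR}^{-1/2}$ to $\mathrm{SNR}^{-1}$, with the best possible constant. We leave open whether $\nu_0$ can be made independent of $N$ for $\ell\le1$, and whether an efficient code attains $c_\ell$.

## Appendix A

We set $G=1$. In lower bounds, all randomness of the code is regarded as shared. Lemmas 2–5 are in Appendix B.

### Proof of Theorem 1

Terms $o(1)$ refer to $d\to\infty$ with the other parameters fixed. They are uniform in the inputs.

**Lower bound.** Draw the inputs independently and uniformly from the unit ball, whose volume we call $V_d$. Condition on the gains and the shared randomness. Let $m$ minimize $P_m$ on the support of $p$, and reveal all other inputs to the PS.

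The Gaussian capacity bound [16] limits the information about $g_m$ to
$$I=n\ln(1+dP_m/n)\le\ell d\ln(1+P_m/\ell).$$
By the maximum-entropy inequality, any estimate of $g_m$ has mean squared error at least
$$\frac d{2\pi e}V_d^{2/d}e^{-2I/d}\ge(1-o(1))(1+P_m/\ell)^{-2\ell}.$$
Apply this to the estimate $(\hat g-\sum_{i\ne m}p_ig_i)/p_m$. Device $m$ attains the minimum at the value $x$ with density $e^{-\nu x}/s_m$. Hence, for every $\ell>0$,
$$\zeta_{\rm glob}(p,\ell)\ge H\int_0^\infty(1+x/\ell)^{-2\ell}e^{-\nu x}\,dx.\tag{2}$$
For $\ell>1/2$, the integral increases to $c_\ell$ as $\nu\downarrow0$.

**Parameters of the code.** Devices with $p_m=0$ stay silent and are ignored. Assume $\varepsilon\le1$. Choose $\delta\in(0,1]$ with $3\delta<2\ell-2$ if $\ell>1$, and $4\delta<2\ell-1$ otherwise. Take it small enough that $\ell'=\ell-\delta/2>1/2$ satisfies $c_{\ell'}\le c_\ell+\varepsilon$. Put
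$$D(x)=(1+x/\ell')^{-2\ell'},\qquad d'=\lceil(1+2\delta)d\rceil,\qquad d''=\lceil\delta d\rceil .$$

Take $\Theta$ from Lemma 2. Give each $(u,k)\in\mathbb Z^{d'}\times\mathbb Z^d$ a label $X$ in a lattice $\mathcal L_0$ as follows.

- If $\ell>1$, let $X=(u,k+\Theta u)$, and let $\mathcal L_0$ be the set of all such labels. Set $M_0=2$ and $N_*=1$.
- If $\ell\le1$, take $\chi$ and $M_0$ from Lemma 3(b). Let $X$ consist of $u$ and the $d''$ base-$M_0$ digits of $\chi(k)$. Set $\mathcal L_0=\mathbb Z^{d'+d''}$ and $N_*=N$.

Take $\pi$ and $c$ from Lemma 3(a), and form the lattice
$$\mathcal L=\{(X,Y):X\in\mathcal L_0,\ Y\equiv\pi(X)\bmod\mathbb Z^{d''}\}.$$
Call $Y$ the parity block. For large $d$, the $2n$ real coordinates accommodate $\mathcal L$ and $N$ separate pilot coordinates.

Let $K_0\ge2\ell$ and $\Delta>0$, and set
$$\lambda=3(N_*+1)\sqrt{K_0}/c,\qquad \tau=26\lambda^2M_0^2 .$$
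The ratio $\tau/K_0$ exceeds 2 and does not depend on $K_0$. Let $K=J\Delta>\tau$, with $J$ an integer. We choose $K_0,\Delta,K$ at the end.

**Encoding.** Device $m$ encodes a target $t_m$ with $\|t_m\|\le(1+\varepsilon)p_m$, specified later. Its state is $j_m=\min\{\lfloor P_m/\Delta\rfloor,J\}$, and we write $j=(j_m)_m$. Let $W=\{m:P_m<K\}$ be the set of faded devices. Put $\hat P_m=j_m\Delta$ on $W$, and $\hat P_m=P_m$ otherwise. The device superposes three signals.

1. *Pilot.* It sends $j_md^{1/4}$ on its own coordinate.

2. *Lattice layer.* If $\hat P_m<\tau$, it sends nothing and sets $b_m=0$. Otherwise it applies Lemma 2 to $\sqrt d\,t_m/\bar p$ with $M=(\hat P_m/(26\lambda^2))^{1/2}\ge M_0$. This gives $v_m=k_m+\Theta u_m$ with $\|v_m\|\le6\sqrt d$. It sends $\lambda(X_m,Y_m)\in\lambda\mathcal L$, where $X_m$ is the label and $\|Y_m\|_\infty\le1/2$, and sets $b_m=\bar p\,v_m/\sqrt d$. The energy is at most $13\lambda^2M^2d=d\hat P_m/2$.

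3. *Fade layer.* The residual $r_m=t_m-b_m$ has norm at most $\rho_m(\hat P_m)$, where
$$\rho_m(x)=\begin{cases}(1+\varepsilon)p_m,&x<\tau,\\ 4\bar p\,(\tau/x)^{(1+\delta)/2},&x\ge\tau.\end{cases}$$
If $m\in W$, the device appends one coordinate to $r_m/\rho_m(\hat P_m)$ to obtain a unit vector $\theta_m\in\mathbb R^{d+1}$. It encodes $O_m\theta_m$ by Lemma 4, where the $O_m$ are shared, independent Haar orthogonal matrices. This layer uses all coordinates except the parity block and the pilots, with energy at most $d\min\{\hat P_m,K_0\}-j_m^2\sqrt d$.

The two layers overlap, so the device may have to control their cross term. It does not need to: when both are present, $\hat P_m\ge\tau\ge100K_0$, and their sum has norm at most $(2^{-1/2}+0.1)(d\hat P_m)^{1/2}$. The pilot has energy $o(d)$. The energy constraint therefore holds in every case for large $d$.

**Decoding.** The PS rounds the pilots to the nearest states $\hat j$, which equal $j$ with probability $1-o(1)$. It then rounds the lattice coordinates of $y/\lambda$ to $\mathcal L$. The $\mathcal L_0$-part of the result is $\hat X=X+E$, where $X$ is the sum of the transmitted labels.

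The error $E$ is determined by the noise and the fade-layer signals, because rounding commutes with lattice translations almost surely. The lattice point nearest to a vector has at most twice its norm, so
$$\|E\|\le2\big(|W|\sqrt{K_0d}+\|z\|\big)/\lambda.\tag{3}$$
The same bound holds for the whole error point, including its parity block. Suppose $|W|\le N_*$. With probability $1-o(1)$ we have $\|z\|^2\le K_0d$, the right side of (3) is below $c\sqrt d$, and Lemma 3(a) gives $E=0$.

Next, the PS subtracts $\lambda\hat X$. If $\hat j$ indicates exactly one faded device $m$, it runs the fade decoder for state $\hat j_m$. It multiplies the output by $\rho_m(\hat j_m\Delta)O_m^\top$, drops the last coordinate, and calls the result $Z_m$. In all other cases $Z_m=0$.

Let $\mathcal F$ denote the targets, the gains and the lattice-layer choices. Given $\mathcal F$, the vectors $O_m\theta_m$, $m\in W$, are independent and uniform on the sphere. Consequently:

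$(\ast)$ *The joint conditional law of these vectors, $\hat j$, $E$ and the input of the fade decoder depends on $\mathcal F$ only through $j$.*

**Estimating $\sum_m b_m$.** If $\ell>1$, let $A$ be $\bar p/\sqrt d$ times the second block of $\hat X$. Then $A-\sum_mb_m$ is a linear function of $E$. By $(\ast)$, its mean is a vector $a_0$ that does not depend on the targets. By (3), its conditional second moment is $o(1)$ if $|W|\le1$, and at most $\bar p^2|W|^2$ otherwise.

If $\ell\le1$, the sum $X$ determines $\sum u_m$ and $\chi(\sum k_m)$. Also, $\sum k_m$ lies within $6N\sqrt d$ of $-\Theta\sum u_m$. By Lemma 3(b), $\sum b_m=\psi(X)$ for a function $\psi$ with $\|\psi\|\le6N\bar p$, which we set to zero at unattainable points.

Since $\psi$ is nonlinear, we must remove the bias caused by decoding errors. By $(\ast)$, the pair $(\hat j,\hat X)$ is drawn from $(j,X)$ by a fixed Markov kernel $T$ on a countable set. As $N_*=N$, its diagonal entries are uniformly $1-o(1)$. Hence $\|I-T\|=o(1)$ on bounded functions, and
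$$\tilde\psi=\sum_{i\ge0}(I-T)^i\psi$$
satisfies $T\tilde\psi=\psi$ and $\sup\|\tilde\psi-\psi\|=o(1)$. Let $A=\tilde\psi(\hat j,\hat X)$ and $a_0=0$. Given $\mathcal F$, the error $A-\sum b_m$ has mean zero and second moment $o(1)$.

In both cases the output is $\hat g=A+\sum_mZ_m-a_0$.

**The mean.** For $m\in W$, Haar invariance gives $\mathbb E[O_m^\top\mid\mathcal F,O_m\theta_m]=\theta_m(O_m\theta_m)^\top$. Together with $(\ast)$, this yields
$$\mathbb E[Z_m\mid\mathcal F]=\gamma_m(j)\,r_m,\qquad|\gamma_m(j)|\le1+o(1),$$
for a scalar $\gamma_m(j)$. For $m\notin W$ the conditional mean is zero, because $O_m$ is independent of $y$.

When $\hat P_m\ge\tau$, the residual has mean zero given the gains. Otherwise $r_m=t_m$. Therefore
$$\mathbb E\hat g=\sum_ma_mt_m,\qquad a_m=1-\mathbb E\big[(1-\gamma_m(j))\mathbf 1\{\hat P_m<\tau\}\big].$$
The numbers $a_m$ do not depend on the targets, and $|a_m-1|\le3K\nu$ for large $d$. For small $\nu$, the choice $t_m=p_mg_m/a_m$ is thus admissible and gives exactly the weights $p$.

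**Bounding the variance.** The variance is at most $\mathbb E\|\hat g+a_0-\sum t_m\|^2=\mathbb E\|e_1+e_2\|^2$, where
$$e_1=-\sum_{m\notin W}r_m,\qquad e_2=\Big(A-\sum_mb_m\Big)+\sum_mZ_m-\sum_{m\in W}r_m .$$
The summands of $e_1$ are independent and centered, and $P_m$ has density at most $1/s_m$. Hence
$$\mathbb E\|e_1\|^2\le16\bar p^2\nu\,\tau^{1+\delta}K^{-\delta}/\delta.\tag{4}$$

Up to $o(1)$, the conditional second moment of $e_2$ is at most:

- zero, if $W$ is empty;
- $\rho_m(\hat P_m)^2D(\min\{\hat P_m,K_0\})$, if $W=\{m\}$, by Lemma 4;
- $25\bar p^2|W|^2$, if $|W|\ge2$.

As a function of $x=\hat P_m$, the second expression is bounded by the nonincreasing function
$$(1+\varepsilon)^2p_m^2D(x)+16\bar p^2D(K_0)\min\{1,(\tau/x)^{1+\delta}\},$$
which is at most $20\bar p^2$. Each faded state of device $m$ has probability at most $\Delta/s_m$, so we may compare the sum over states with an integral. For the third case,
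$$\mathbb E\big[|W|^2\mathbf 1\{|W|\ge2\}\big]\le2\,\mathbb E\big[|W|(|W|-1)\big]\le2K^2\nu^2 .$$
Combining the cases gives
$$\mathbb E\|e_2\|^2\le(1+\varepsilon)^2c_{\ell'}H+\bar p^2\nu\Big[20\Delta+16\tau D(K_0)\Big(1+\frac1\delta\Big)+50K^2\nu\Big]+o(1).\tag{5}$$

Since $2\ell'>1$ and $\tau\propto K_0$, we have $\tau D(K_0)\to0$ as $K_0\to\infty$. Choose $K_0$ large and $\Delta$ small, then $K$ large, and finally $\nu_0$ small. This makes (4) at most $\varepsilon\bar p^2\nu$ and the bracket in (5) at most $\varepsilon$. These choices involve $N$ only through $N_*$ and $M_0$.

Minkowski's inequality and $H\le\bar p^2\nu$ now give $\zeta_{\rm loc}\le c_\ell H+O_\ell(\sqrt\varepsilon)\,\bar p^2\nu$. Renaming $\varepsilon$ completes the proof. ∎

### Proof of Theorem 2

The lower bound follows from Lemma 5.

**Scalar encoder.** Let $\beta=(1+\sqrt5)/2$. The Fibonacci numbers satisfy $\beta^{-j}=(-1)^j(F_{j+1}-F_j\beta)$ and $\|(F_{j+1},F_j)\|\le2\beta^j$. Given $t\in\mathbb R$ and $M\ge1$, put $J=\lfloor\log_\beta M\rfloor$. Since $\beta<2$, the greedy expansion gives
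$$t=\lfloor t\rfloor+\sum_{j=1}^J\epsilon_j\beta^{-j}+r,\qquad\epsilon_j\in\{0,1\},\quad0\le r<\beta^{-J}.$$
Replace $r$ by $\beta^{-J}$ with probability $r\beta^J$, and by zero otherwise. The result is $a+b\beta$ with integers $a,b$. It has mean $t$ and variance at most $\beta^{-2J}/4\le M^{-2}$. Summing the geometric series gives $\|(a,b)\|\le|t|+9M$.

**The code.** Let $\lambda^2=16\ln(e/\nu)$ and $\tau=121\lambda^2$. If $\tau\nu>1/2$, then $\nu$ exceeds an absolute constant, and Lemma 1(a) gives the claim. Assume $\tau\nu\le1/2$.

Device $m$ is silent if $P_m<\tau$. Otherwise it encodes each entry of $\sqrt d\,e^{\tau/s_m}p_mg_m/\bar p$ with $M=\sqrt{P_m/\tau}$, and sends $\lambda(a,b)$. Its signal has norm at most $11\lambda M\sqrt d=\sqrt{dP_m}$. The PS rounds $y/\lambda$ to integers and maps each pair $(a,b)$ to $\bar p(a+b\beta)/\sqrt d$.

The rounding error is $\operatorname{round}(z/\lambda)$, which is symmetric and independent of the signals. Since $\Pr(P_m\ge\tau)=e^{-\tau/s_m}$, the code has weights $p$, and
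$$\zeta\le\sum_mp_m^2(e^{\tau/s_m}-1)+\bar p^2\sum_{m:\,p_m>0}\mathbb E\Big[\frac\tau{P_m}\mathbf 1\{P_m\ge\tau\}\Big]+\bar p^2(1+\beta^2)\,\mathbb E\operatorname{round}(z_1/\lambda)^2 .$$

The first term is at most $2\bar p^2\tau\nu$. The second is at most
$$\bar p^2\tau\sum_{m:\,p_m>0}\frac{\ln(es_m)}{s_m}\le\bar p^2\tau\nu\ln(eN/\nu),$$
by Jensen's inequality with weights $1/(s_m\nu)$. For the third,
$$\mathbb E\operatorname{round}(z_1/\lambda)^2\le\frac4{\lambda^2}\mathbb E\big[z_1^2\mathbf 1\{|z_1|\ge\lambda/2\}\big]\le\frac{16}{\lambda^2}e^{-\lambda^2/16}\,\mathbb Ee^{z_1^2/2}\le\nu.\qquad∎$$

### Proof of Corollary 1

We have $\bar p^2\nu\le NH\max_m\Lambda_m/\min_m\Lambda_m$. Theorem 1 therefore gives $\zeta=(1+o(1))c_\ell H$, uniformly in $p$. The terms of (1) are nonnegative, and $B(p)=\sum p_m^2-1/N$. Hence
$$\mathcal J=(1+o(1))\Big(\sum_m w_mp_m^2-\omega_{\rm bias}/N\Big).$$
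The Cauchy–Schwarz inequality gives the minimizer and the minimum. ∎

### Proof of Theorem 3

(a) At most $k$ weights are below $1/(2N)$. Apply Lemma 5 to the other devices, with $p_0=1/(2N)$. Any set $S$ of at least $N-k$ devices has $\Phi(S)\ge\Phi_k$.

(b) Here $B(p)=k/(N(N-k))$ and $\bar p\le2/N$. Take $\nu_0\le1$ from Theorem 1 with $\varepsilon=1$. If $\nu_k\le\nu_0$, that theorem gives the bound. Otherwise use Lemma 1(a) and $\sqrt{\nu_k}\le\nu_0^{-1/2}\min\{\nu_k,\sqrt{\nu_k}\}$.

(c) Lemma 1(a) gives $Q+R\le\zeta^A\le C(Q+R)$. Evaluate $Q$ and $R$ on the sets used in (a) and (b). ∎

## Appendix B: Auxiliary Results

**Lemma 2 (One linear map for all resolutions).** Let $\delta\in(0,1]$ and $d'=\lceil(1+2\delta)d\rceil$. For large $d$ there is $\Theta\in\mathbb R^{d\times d'}$ with the following property. For every $M\ge2$ and $t\in\mathbb R^d$, there are random integer vectors $u,k$ such that $v=k+\Theta u$ satisfies
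$$\|u\|_\infty\le M,\qquad\mathbb Ev=t,\qquad\|v-t\|\le8M^{-1-\delta}\sqrt d .$$

*Proof.* First let $M=2^i$ with $i\ge1$. Let $\mathcal B$ be a cube of side $\sigma=M^{-1-\delta}$ in $(\mathbb R/\mathbb Z)^d$. Draw the entries of $\Theta$ and $x$ independently and uniformly from $[0,1)$. The points $x-\Theta u$, for $u\in[M]^{d'}$, are uniform and pairwise independent on the torus. By Chebyshev's inequality, all of them miss $\mathcal B$ with probability at most $(M^{d'}\sigma^d)^{-1}\le M^{-\delta d}$.

By Markov's inequality, the set $U_M=\bigcup_u(\Theta u+\mathcal B)$ has measure at most $1/2$ with probability at most $2M^{-\delta d}$. For large $d$, these probabilities sum over $i$ to less than one. Fix $\Theta$ such that every $U_M$ has measure above $1/2$.

Then $U_M$ meets $t+U_M$ for every $t$. So every point of $\mathbb R^d$ is within $\rho=\sigma\sqrt d$ of the locally finite set $\Gamma=\{k+\Theta u:\|u\|_\infty\le M\}$.

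For any unit vector $a$, take $v\in\Gamma$ within $\rho$ of $t+\rho a$. Then $\|v-t\|\le2\rho$ and $\langle v-t,a\rangle\ge0$. Hence no hyperplane strictly separates $t$ from the points of $\Gamma$ within $2\rho$ of it, and $t$ is a convex combination of those points. Sample from this combination. Rounding a general $M$ down to a power of two costs a factor of at most 4. ∎

**Lemma 3 (Parity checks).** Let $d''=\lceil\delta d\rceil$.

(a) Let $\mathcal L_0$ be either lattice in the proof of Theorem 1. There are $c=c(\delta)\in(0,1)$ and a homomorphism $\pi:\mathcal L_0\to(\mathbb R/\mathbb Z)^{d''}$ such that $\|(X,Y)\|\ge c\sqrt d$ whenever $X\ne0$ and $Y\equiv\pi(X)$.

(b) There are an integer $M_0=M_0(N,\delta)\ge2$, a prime $q\le M_0^{d''}$, and a homomorphism $\chi:\mathbb Z^d\to\mathbb Z/q$ that is injective on every ball of radius $6N\sqrt d$.

*Proof.* We use $\sum_{k\in\mathbb Z}e^{-(k-a)^2}<3$ for all real $a$.

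(a) Summing one coordinate at a time gives $\sum_{X\in\mathcal L_0}e^{-\|X\|^2}\le3^{4d}$. So at most $(81e)^d$ points have norm below $\sqrt d$. Choose $\pi$ independently and uniformly on a basis. For $X\ne0$, the point $\pi(X)$ is uniform. For small $c$, it lies within $c\sqrt d$ of zero with probability at most $(18c^2/\delta)^{\delta d/2}$, by the volume of a Euclidean ball. A union bound succeeds when $c$ is small enough.

(b) Put $L_0=3e^{144N^2}$. Fewer than $L_0^d$ nonzero integer vectors have norm at most $12N\sqrt d$. Take a prime $q\in(L_0^d,2L_0^d]$. Each of these vectors is nonzero modulo $q$, so a uniform linear form vanishes on it with probability $1/q$. Some form therefore vanishes on none. Choose $M_0$ with $M_0^\delta\ge2L_0$. ∎

**Lemma 4 (Single-user coding; classical).** Suppose $n_d/d\to2\ell'>0$ and $\mathcal E_d/d\to x\ge0$. There are encoders from the unit sphere of $\mathbb R^{d+1}$ to vectors in $\mathbb R^{n_d}$ of energy at most $\mathcal E_d$, and decoders with values in the unit ball, whose worst-case mean squared error under $\mathcal N(0,I/2)$ noise is at most $(1+x/\ell')^{-2\ell'}+o(1)$.

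This combines two published results. For $D\in(0,1)$, the sphere can be covered by $\exp(\frac d2\ln\frac1D+o(d))$ balls of radius $\sqrt D$ [15]. The channel carries $\ell'd\ln(1+x/\ell')-o(d)$ nats with vanishing maximal error probability [16]. For $x=0$, the decoder outputs zero.

**Lemma 5 (Converse at every SNR).** Suppose a global code has $p_m\ge p_0>0$ on a nonempty set $S$. Put $\nu_S=\sum_{m\in S}1/s_m$, $s=\min_{m\in S}s_m$ and $\Phi(S)=\min\{\nu_S,\sqrt{\nu_S}\}+1/s$. Then $\zeta\ge p_0^2\Phi(S)/96$.

*Proof.* Let the inputs have independent uniform entries $\pm d^{-1/2}$. Condition on the gains and the shared randomness. For a set $U$, let $\mathcal Y$ consist of $y$ and the inputs outside $U$, and put $g_U=\sum_{m\in U}p_mg_m$.

The signals $x_m$ are independent, and the divergence between $\mathcal N(a,I/2)$ and $\mathcal N(b,I/2)$ is $\|a-b\|^2$. So $\mathcal Y$ carries at most $d\sum_UP_m$ nats about the inputs in $U$. By independence of the coordinates, this also bounds the sum of the $d$ coordinatewise informations.

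Each coordinate of $g_U$ is sub-Gaussian with variance proxy $\sum_Up_m^2/d$. A change of measure with divergence $I$ shifts the mean of a $\varsigma^2$-sub-Gaussian variable by at most $\sqrt{2\varsigma^2I}$ (the Donsker–Varadhan bound, as in [14]). Hence
$$\mathbb E\big\|\mathbb E[g_U\mid\mathcal Y]\big\|^2\le2\Big(\sum_Up_m^2\Big)\Big(\sum_UP_m\Big).\tag{6}$$
The conditional mean squared error is therefore at least $(\sum_Up_m^2)(1-2\sum_UP_m)$.

Take $U=\{m\in S:P_m\le x\}$ with $x=1/(8\max\{1,\sqrt{\nu_S}\})$. Let $a=\mathbb E|U|\le x\nu_S$. Since $\mathbb E|U|^2\le a+a^2$,
$$\zeta\ge p_0^2a\,(1-2x-2xa)\ge p_0^2a/2 .$$
If $x\le s$, then $a\ge x\nu_S/2$, and so
$$\zeta\ge p_0^2\min\{\nu_S,\sqrt{\nu_S}\}/32.\tag{7}$$

Next let $s_m=s$, keep $g_m$ random, and set the other inputs to zero. The bound (6) still holds for $U=\{m\}$. The mean constraint and Cauchy–Schwarz give
$$p_m=\mathbb E\langle\hat g,g_m\rangle\le\sqrt{(\zeta+p_m^2)\,2s}.$$
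Thus $\zeta\ge p_0^2/(4s)$ whenever $s\le1/4$. Three cases finish the proof.

- If $s>1/4$, use (7) and $1/s\le2\min\{\nu_S,\sqrt{\nu_S}\}$.
- If $x\le s\le1/4$, use both bounds.
- If $s<x$, use the second bound and $\sqrt{\nu_S}\le1/s$. ∎

**Proof of Lemma 1.** (a) Let $\gamma_m$ and $\alpha$ be the pre-scalers and post-scaler of [1]. Put $\xi_m=\gamma_m^2/(d\Lambda_mE_s)$ and $v=dN_0/\alpha^2$. The weight constraints and the variance become
$$\xi_me^{-2\xi_m}=\frac{p_m^2}{vs_m},\qquad v+\sum_mp_m^2(e^{\xi_m}-1).$$
The constraints are feasible exactly when $v\ge2eR$. Since $e^{\xi_m}-1\ge p_m^2/(vs_m)$, the variance is at least $v+Q^2/v\ge2Q$.

For the upper bound, choose the roots $\xi_m\le1/2$, so that $\xi_m\le eR/v$. Using $e^\xi-1\le\xi e^\xi$, the variance is at most $v+e^{3eR/v}Q^2/v$. At $v=Q+2eR$, this is at most $2Q+CR$.

(b) Use the inputs of Lemma 5 and condition on the shared randomness. Write $\hat g=\mathbf Ay+\mathbf a$ and $V=\|\mathbf A\|_F^2/2$. Given the gains, independence bounds the mean squared error below by
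$$V+\sum_m\operatorname{var}(\mathbf Ax_m-p_mg_m).$$
Also, $|\mathbb E\langle\mathbf Ax_m,g_m\rangle|\le\sqrt{2VP_m}$. Since $g_m$ is centered and has unit norm, the $m$-th variance is at least $(p_m-\sqrt{2VP_m})_+^2$.

If $V\ge Q/8$, the claim follows. Otherwise the $m$-th variance is at least $p_m^2/4$ when $P_m\le p_m^2/Q$. Because $p_m^2/(Qs_m)\le1$, this event has probability at least $p_m^2/(2Qs_m)$. Summing over $m$ gives $Q/8$. ∎
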